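# A four-fifths law for the efficiency of conditional screening in case-cohort studies

Claude

*Autonomous unpublished manuscript*

**Abstract** Conditional screening ranks many covariates after adjustment for a few known risk factors. In a case-cohort study, covariates are measured only on the cases and on a random fraction $\pi$ of the cohort. We ask what share of the full-cohort information is guaranteed to survive when the known risk factors may be arbitrarily strong. The elementary guarantee is $\pi$, and weighted screening is of this order in the worst case. For Cox models with bounded time-fixed covariates and censoring independent of the covariates, we prove that the best guarantee is asymptotic to $(5\pi/\sqrt{12})^{4/5}$ as $\pi\to0$. It holds in every dimension and is uniform over the covariate distribution and the coefficients. With a common follow-up time, at most one direction falls below a second bound, asymptotic to $(3\pi/4)^{2/3}$. For weak candidate effects and known censoring times on a fine grid, we give a screening procedure that delivers the guarantee in ultrahigh dimension. No rule with the same false positive rate per covariate does better in the worst case.

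**Keywords** Case-cohort design · Conditional screening · Information bound · Sure screening property · Ultrahigh-dimensional data

## 1 Introduction

The case-cohort design of Prentice (1986) measures expensive covariates on the subjects who fail and on a random subcohort. When these covariates are gene expressions, they can far outnumber the subjects, and the analysis begins with screening (Fan and Lv 2008; Zhao and Li 2012). Marginal screening can miss covariates that matter only jointly with others. Barut et al. (2016) therefore adjusted each candidate for a set of known risk factors, and Hong et al. (2018) carried this idea to the Cox model.

Zhang et al. (2021) extended conditional screening to case-cohort data by inverse probability weighting, in a procedure called CWSIS. Their theory fixes the sampling fraction $\pi$ and does not track its effect. In simulations they condition on a covariate with log hazard ratio 10, and the case-cohort sample outperforms a random sample of equal size. This suggests a question. If the conditioning covariates can be arbitrarily strong, how much screening power is a case-cohort study guaranteed to retain?

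Earlier work measures the efficiency of the design one model at a time. Self and Prentice (1988) tabulated it for the pseudolikelihood estimator. Zhang and Goldstein (2003) computed an information bound for the design. Nan et al. (2004), building on Robins et al. (1994), characterized the efficient score by an integral equation and evaluated the bound in examples. Chen (2001) showed that, under covariate-independent censoring, consistent estimation remains possible without sampled controls. Tao et al. (2020) used the information at a null covariate to optimize two-phase designs. To our knowledge, no guarantee of larger order than $\pi$ has been established uniformly over Cox models.

We find the best such guarantee, to first order as $\pi\to0$, for bounded time-fixed covariates and covariate-independent censoring. It is $(5\pi/\sqrt{12})^{4/5}$, and the worst case is a conditional screening problem with an inactive candidate. Conditioning is responsible for the exponent: for a null candidate and no conditioning set, the exponent is $2/3$. The restriction on censoring is needed, since the exponent is $1$ without it. For weak candidate effects and known censoring times on a grid, we also turn the guarantee into a sharp worst-case screening threshold.

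Section 2 defines the information and the screening procedure, and Sect. 3 states the results. Section 4 works through three examples, and Sect. 5 discusses limitations. Conditions and proofs are in the Appendix.

## 2 Information and conditional screening for case-cohort data

A subject has failure time $T$, censoring time $C\le\tau$ and covariates $Z\in\mathbb R^p$, with hazard
$$\lambda(t\mid Z)=\lambda_0(t)\exp(\alpha^\top Z).$$
We observe $X=\min(T,C)$ and $\Delta=I(T\le C)$ for all $n$ subjects. With $\xi$ the subcohort indicator, $Z$ is observed when $R=\max(\Delta,\xi)$ equals one. Put $W=\Delta+\pi(1-\Delta)$. The conditioning set is $\mathcal C$, of size $q$. The other covariates are the *candidates*, and $\mathcal A=\{j\notin\mathcal C:\alpha_j\ne0\}$.

Let $M$ be the counting process martingale of the failure. Perturbing $\alpha$, $\log\lambda_0$ and the log density of $Z$ in the directions $v$, $h$ and $b$ gives the full-cohort score
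$$\psi=b(Z)+\int_0^\tau\{v^\top Z+h(t)\}\,dM(t),\qquad Eb(Z)=0 .$$
The case-cohort score is $R\psi+(1-R)E(\psi\mid X,\Delta)$ (Nan et al. 2004, Lemma 2.1). Scores for the censoring distribution depend only on $(X,\Delta)$ and are orthogonal to it. The semiparametric information matrix $I_\pi$ for $\alpha$ is therefore given by
$$v^\top I_\pi v=\inf_{h,b}\Big[E(W\psi^2)+(1-\pi)E\{(1-\Delta)E(\psi\mid X,\Delta)^2\}\Big],\tag{1}$$
where $h$ and $b$ may be taken bounded. The full-cohort information is $J=I_1$. Since $W\ge\pi$, we have $I_\pi\succeq\pi J$.

Minimizing over the coordinates of $v$ in $\mathcal C$ gives matrices $I_\pi^{\mathcal C}$ and $J^{\mathcal C}$ indexed by the candidates. Their diagonal entries $I_{\pi,j}$ and $J_j$ are the information available for screening candidate $j$. Our object of study is
$$\kappa(\pi)=\inf\frac{I_{\pi,j}}{J_j},\tag{2}$$
where the infimum is over all models that satisfy conditions A1–A3 and have $\alpha_{-\mathcal C}=0$ and $J_j>0$.

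Our screening procedure uses the likelihood conditional on being sampled, an established device in two-phase studies (Breslow and Cain 1988; Saarela et al. 2012). Fix a grid $0=t_0<\dots<t_K=\tau$, and suppose that the censoring time of each sampled subject is a known grid point $t_l$. Put
$$\zeta_k=\log\int_{t_{k-1}}^{t_k}\lambda_0,\qquad \theta=(\zeta,\alpha_{\mathcal C}),\qquad d_k=\exp(\zeta_k+\alpha_{\mathcal C}^\top Z_{\mathcal C}+y),$$
where $y=\alpha_{-\mathcal C}^\top Z_{-\mathcal C}$. Given $(Z,C)$ and $R=1$, the subject fails in cell $k\le l$, or is a noncase, with probabilities proportional to
$$e^{-(d_1+\dots+d_{k-1})}(1-e^{-d_k})\qquad\text{and}\qquad \pi e^{-(d_1+\dots+d_l)} .\tag{3}$$
Let $\ell(\theta,y)$ be the resulting log-likelihood, and write $\eta(\theta)=R\,\partial_y\ell(\theta,0)$ and $D(\theta)=R\,\partial_\theta\ell(\theta,0)$.

Let $\hat\theta$ maximize $\sum_iR_i\ell_i(\theta,0)$. Let $\hat V_{ij}$ be the residuals from regressing $Z_{ij}\eta_i(\hat\theta)$ on $D_i(\hat\theta)$ without an intercept. Define
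$$U_j=n^{-1/2}\sum_iZ_{ij}\eta_i(\hat\theta),\qquad \hat H_{jk}=n^{-1}\sum_i\hat V_{ij}\hat V_{ik}.$$
For a threshold $\gamma$, the retained set is
$$\hat{\mathcal A}=\{j\notin\mathcal C:|U_j|/\hat H_{jj}^{1/2}\ge\gamma\}.$$
Only one likelihood is maximized, however large $p$ is. A set $S$ of candidates has utility $T_S=U_S^\top\hat H_{SS}^{-1}U_S$.

## 3 Theoretical properties

For $r>0$ and $g\in L^2[0,1]$, define
$$f_r(t)=re^{-rt},\qquad \|g\|_r^2=\int_0^1g^2f_r,\qquad w_r=\frac{\pi e^r}{e^r-1+\pi}\in[\pi,1].$$
Write $g(t)=\mu e^{rt}+\rho(t)$, with $\mu$ chosen so that $\int_0^1\rho=0$.

**Lemma 1** *For a subject with constant hazard $r$ who is followed over $[0,1]$,*
$$Q_r(g):=\min_{b\in\mathbb R}E\Big\{W\Big(b+\int g\,dM\Big)^2\Big\}=\|g\|_r^2-\frac{(1-w_r)r^2}{e^r-1}\Big(\int_0^1g\Big)^2=\|\rho\|_r^2+w_r(e^r-1)\mu^2 .$$

So sampling discounts exactly one direction for each subject, namely $e^{rt}$. The baseline perturbation $h$ is shared by all subjects and cannot match this direction for different values of $r$ at once. The next lemma quantifies that obstruction.

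For a bounded random pair $(r,a)$ with $r$ bounded away from zero, and for $h\in L^2[0,1]$, put
$$\mathcal Q=E\,Q_r(a+h),\qquad \mathcal J=\int_0^1\min_{c\in\mathbb R}E\{(a-c)^2f_r(t)\}\,dt .$$
Let $\kappa^*(\pi)$ be the infimum of $\mathcal Q/\mathcal J$ over all such $(r,a)$ and $h$ with $\mathcal J>0$.

**Lemma 2** *As $\pi\to0$, $\kappa^*(\pi)=\{1+O(\pi^{1/15})\}\,\kappa_0$, where*
$$\kappa_0=5\Big(\frac{\pi^4}{720}\Big)^{1/5}=\Big(\frac{5\pi}{\sqrt{12}}\Big)^{4/5}.$$

**Theorem 1** (The four-fifths law) *For every $\pi$, $\kappa(\pi)=\kappa^*(\pi)$. Every model satisfying A1–A3, with any $\alpha$ and in any dimension, has*
$$I_\pi\succeq\kappa(\pi)J .$$
*The infimum in (2) is unchanged if we require $q=1$ and a common follow-up time. As $\pi\to0$,*
$$\kappa(\pi)=\{1+O(\pi^{1/15})\}\Big(\frac{5\pi}{\sqrt{12}}\Big)^{4/5}.$$

The next theorem shows where this loss can occur. With $B_1(t)=t-1/2$ and integrals over $[0,1]$, let
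$$c_r=\frac{(\int B_1e^{rt})^2}{\int e^{rt}\int B_1^2e^{rt}},\qquad \kappa_2(\pi)=\inf_{r>0}\{w_r+(1-w_r)c_r\}.$$

**Theorem 2** (The two-thirds law) *Assume A1–A3.*

*(a) If $C\equiv\tau$, then $v^\top I_\pi v\ge\kappa_2(\pi)v^\top Jv$ for all $v$ in a subspace of codimension at most one.*

*(b) If $\alpha_{-\mathcal C}=0$, and $\mathcal C$ is empty or $Z_{\mathcal C}$ is measured on the whole cohort, then the information matrix is at least $\kappa_2(\pi)J$.*

*As $\pi\to0$, $\kappa_2(\pi)\sim(3\pi/4)^{2/3}$, and this asymptotic value cannot be improved in either part.*

We turn to screening, with $\pi$ fixed. Let $P_0$ be the model obtained by setting $\alpha_{-\mathcal C}=0$, and compute $J$ under $P_0$. Let $V_j$ be the residual from projecting $Z_j\eta$ on $D$ in $L^2(P_0)$, and put
$$H_{jk}=E_0V_jV_k,\qquad N_j=n^{-1/2}\sum_i(V_{ij}-EV_j).$$
If $d_*$ bounds every $d_k$ under $P_0$, let $\tilde\kappa=\{1-d_*^2/(12\pi)\}\kappa(\pi)$. A fine grid makes $\tilde\kappa$ as close to $\kappa(\pi)$ as desired.

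**Lemma 3** *Under A1–A3 and B1–B4, $H\succeq\tilde\kappa J^{\mathcal C}$. For some $c>0$, outside an event of probability $O(p^2e^{-cn^{1/3}})$ and uniformly in $j,k$,*
$$\hat H_{jk}=H_{jk}+O(n^{-1/3}),\qquad U_j=n^{1/2}(H\alpha_{-\mathcal C})_j+N_j+O(n^{-1/6}),\qquad N_j=O(n^{1/6}).$$

**Theorem 3** (Sure screening and ranking consistency) *Assume A1–A3 and B1–B4, and fix $\epsilon>0$.*

*(a) Let $k$ be an inactive candidate. If $\mathcal A$ is empty, or $E(Z_k\mid Z_{\mathcal C},Z_{\mathcal A})$ is affine in $Z_{\mathcal C}$, then $P(k\in\hat{\mathcal A})\le\exp\{-(1+o(1))\gamma^2/2\}$.*

*(b) If $\mathcal A=\{j\}$ and $n\tilde\kappa J_j\alpha_j^2\ge(1+\epsilon)\gamma^2$, then $P(j\in\hat{\mathcal A})\to1$.*

*(c) Let $|\mathcal A|=s$ be fixed and $p\to\infty$. Suppose that all $2s\times2s$ principal submatrices of $J^{\mathcal C}$ have eigenvalues at least $\omega\ge1/L_0$. If $n\tilde\kappa\,\omega\min_{j\in\mathcal A}\alpha_j^2\ge(8+\epsilon)\log p$, then with probability tending to one $\mathcal A$ is the unique maximizer of $T_S$ over $|S|=s$.*

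Parts (b) and (c) need no marginal association, so they cover hidden active covariates. Their conditions involve only the full-cohort information and the reduced sample size $n\tilde\kappa$. The threshold in (b) cannot be lowered.

**Theorem 4** (Sharpness) *Fix $\pi$ and $\epsilon\in(0,1)$. There is a smooth family of models $P^{(u)}$ satisfying A1–A3, with $q=1$ and $C\equiv\tau$, in which $\alpha_j=u$ and all other candidates are inactive, that has the following property. Let $\gamma\to\infty$ with $\gamma^2=o(n)$, and compute $J_j$ at $u=0$. Suppose that a rule retains $j$ with probability at most $\exp\{-(1+o(1))\gamma^2/2\}$ under $P^{(0)}$. If*
$$n\kappa(\pi)J_ju^2\le(1-\epsilon)\gamma^2,$$
*then it retains $j$ with probability tending to zero under $P^{(u)}$.*

## 4 Examples

**Example 1** (The least favourable problem) Let $\varphi=(1+\sqrt5)/2$ and $m=(720\pi)^{1/5}$. The conditioning covariate defines three strata. One is large and has negligible risk. The other two are rare and have cumulative hazards $m/\varphi^2$ and $m\varphi^2$, so their hazard ratio is $\varphi^4\approx6.85$. The candidate is the indicator of the top stratum and is inactive. The proofs show that, with suitable stratum sizes, this problem has efficiency $\{1+o(1)\}\kappa_0$.

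The exponent has a simple explanation. When cumulative hazards $r$ are small, the failure times of the cases mainly reveal differences between the values of $r$. A common shift of these values is nearly absorbed by the baseline hazard, a weakness familiar from right-truncated data (Finkelstein et al. 1993). The cases then supply a share of order $r^4$ of the information and the subcohort a share of order $\pi/r$. The sum is smallest when $r\asymp\pi^{1/5}$.

**Example 2** (Weighted screening) Let $Z=\pm1$ with equal probabilities, $\alpha=0$, $\lambda_0=1$ and $C\equiv1$, so that $J=1-e^{-1}$. The CWSIS estimating function is asymptotically equivalent to $\sum_i\{\Delta_i+(1-\Delta_i)\xi_i/\pi\}Z_iM_i(1)$. Its slope per subject is $J$ and its variance per subject is $J+(1-\pi)/(e\pi)$. The efficiency of the weighted estimator is therefore at most $(e-1)\pi$. By Lemma 1, $I_\pi/J\ge1-\{2\sinh(1/2)\}^{-2}>0.079$ for every $\pi$ in the same model.

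**Example 3** (Covariate-dependent censoring) Suppose that the censoring hazard may depend on $Z=\pm1$. Take $\tau=1$, failure hazard $e^{uZ}$, censoring hazard $e^{-uZ}$ and $P(Z=z)=(1-uz)/2$. At $u=0$ the score is $0$ for a case, $-2Z$ for a subject censored before $\tau$, and $-Z$ otherwise. Its conditional mean given $(X,\Delta)$ is zero. Hence the information is at most $4\pi$, while $J=(1-e^{-2})/2$. In this larger model the worst-case efficiency has order $\pi$.

## 5 Conclusion

Under covariate-independent censoring, a case-cohort study of $n$ subjects carries at least the information of a full cohort of $n\kappa(\pi)$ subjects, and $\kappa(\pi)$ has exact order $\pi^{4/5}$. Weighting can lose an unbounded further factor as $\pi\to0$. For null candidates, measuring the conditioning covariates on everyone improves the guarantee to order $\pi^{2/3}$.

Three limitations should be noted. First, the hazard level $(720\pi)^{1/5}$ tends to zero slowly, so $\kappa_0$ should not be read as a numerical approximation at common sampling fractions. We have not evaluated $\kappa(\pi)$ for fixed $\pi<1$, and we report no simulations. Second, Theorem 3 requires all strong covariates to lie in $\mathcal C$. Third, Theorem 4 concerns rules that control the false positive rate of each covariate. A rule constrained only in its total list size might exploit Theorem 2(a) by reserving a place for the exceptional direction.

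## Appendix A: regularity conditions

**A1.** $Z$ is time-fixed and bounded, with an arbitrary bound and an unknown distribution. The unknown $\lambda_0$ is positive and integrable on $[0,\tau]$.

**A2.** $C$ is independent of $(T,Z)$.

**A3.** $\xi$ is Bernoulli with known mean $\pi\in(0,1]$ and is independent of $(T,C,Z)$. Subjects are independent and identically distributed.

The remaining conditions are used only in Lemma 3 and Theorem 3. There the model may change with $n$, while $\pi$, $q$, the grid and a constant $L_0$ are fixed.

**B1.** $|Z_j|\le L_0$ for all $j$, $\|\theta\|_\infty\le L_0$, and the eigenvalues of $\mathrm{Cov}(Z_{\mathcal C})$ are at least $1/L_0$. The estimator $\hat\theta$ is computed over $\|\theta\|_\infty\le2L_0$.

**B2.** $C$ takes values in $\{t_1,\dots,t_K\}$ and is known for every sampled subject. Also $P(C=\tau)\ge1/L_0$ and $d_*^2\le6\pi$.

**B3.** $\|\alpha_{-\mathcal C}\|_1=O(n^{-1/3})$, $\gamma\to\infty$, and $\gamma^2+\log p=o(n^{1/3})$.

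**B4.** $J_j\ge1/L_0$ for every candidate $j$.

## Appendix B: proofs

### Proof of Lemma 1

Let $\psi_0=\int g\,dM$ and $\bar g=\int_0^1g$. Then $E\psi_0=0$ and $E\psi_0^2=\|g\|_r^2$. On the event $\Delta=0$, which has probability $e^{-r}$, we have $\psi_0=-r\bar g$. With $k=(1-\pi)e^{-r}$, it follows that
$$EW=1-k,\qquad EW\psi_0=kr\bar g,\qquad EW\psi_0^2=\|g\|_r^2-kr^2\bar g^2 .$$
The minimum over $b$ is thus $\|g\|_r^2-r^2\bar g^2k/(1-k)$, and $k/(1-k)=(1-w_r)/(e^r-1)$.

For the last expression, $\rho$ is orthogonal to $e^{rt}$ in $\|\cdot\|_r$. Hence $\|g\|_r^2=\|\rho\|_r^2+\mu^2(e^r-1)$, while $r\bar g=\mu(e^r-1)$. ∎

We shall use two consequences:
$$Q_r(g)\ge\pi\|g\|_r^2,\qquad \frac1{w_r(e^r-1)}=e^{-r}\Big(\frac1\pi+\frac1{e^r-1}\Big)\le\frac1\pi+\frac1r .\tag{4}$$

### Proof of Lemma 2

Let $(r',a')$ be an independent copy of $(r,a)$, and put $f(t)=Ef_r(t)$. Then
$$\mathcal J=\int_0^1\frac{E\{(a-a')^2f_r(t)f_{r'}(t)\}}{2f(t)}\,dt.\tag{5}$$
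Write $a+h=\mu e^{rt}+\rho$ and $a'+h=\mu'e^{r't}+\rho'$ as in Lemma 1. For any $\nu\in L^2[0,1]$ with $\int\nu=1$, subtraction eliminates $h$:
$$a-a'=\mu\int\nu e^{rx}dx-\mu'\int\nu e^{r'x}dx+\int\nu(\rho-\rho').\tag{6}$$

Put $r_-=\pi^{4/15}$ and $r_+=\pi^{1/10}$. Split (5) as $\mathcal J_{\rm in}+\mathcal J_{\rm out}$, according to whether or not both $r$ and $r'$ lie in $[r_-,r_+]$. In Steps 1–4, all implied constants are absolute.

*Step 1: pairs outside the box.* Fix $t\in(0,1)$ and suppose $r\le r'$. Set $l=\min\{1,\max(t,1/r')\}$. Then $l\ge t$, and either $l=t$ or $r'l\le1$. In both cases
$$f_r(t)\le e f_r(x),\qquad f_{r'}(t)\le e f_{r'}(x)\qquad(0\le x\le l).\tag{7}$$

Let $\phi(x)=30x^2(l-x)^2/l^5$ on $[0,l]$, and zero elsewhere. With $\chi=I(rl\ge r_-)$, $\chi'=I(r'l\ge r_-)$ and $\partial=d/dx$, take
$$\nu=(1+\chi\partial/r)(1+\chi'\partial/r')\phi .$$
Both $\phi$ and $\partial\phi$ vanish at $0$ and $l$, so integration by parts gives
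$$\int\nu e^{zx}dx=(1-\chi z/r)(1-\chi'z/r')\int\phi e^{zx}dx .$$
Thus $\int\nu=1$. Also $\int\nu e^{rx}$ vanishes if $\chi=1$. If $\chi=0$, it lies in $[0,e]$ and $rt<r_-$. The same statements hold for $r'$ and $\chi'$.

Next,
$$|\nu|\lesssim l^{-1}\Big(1+\frac{\chi}{rl}\Big)\Big(1+\frac{\chi'}{r'l}\Big)\lesssim\frac1{l\,r_-r_+}.$$
To see the last bound, note that $r'l\ge r_+$ when $r'>r_+$. When $r'\le r_+$, we have $l=1$ and $r<r_-$, so $\chi=0$.

Define $G(t)=\sup_{t\le l\le1}l^{-1}\int_0^l|\rho|f_r^{1/2}$, and define $G'$ likewise from $\rho'$ and $r'$. The Hardy–Littlewood maximal inequality gives $\int_0^1G^2\lesssim\|\rho\|_r^2$. By (6) and (7), at time $t$,
$$(a-a')^2f_rf_{r'}\lesssim\{\mu^2I(rt<r_-)+\mu'^2I(r't<r_-)\}f_rf_{r'}+\frac{G^2f_{r'}+G'^2f_r}{(r_-r_+)^2}.$$
This bound is symmetric in the two subjects. Insert it in (5), and use $Ef_{r'}=f$ and $\int_0^1I(rt<r_-)f_r\,dt\le\min(r,r_-)$. Lemma 1 and (4) then give
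$$\mathcal J_{\rm out}\lesssim E\{\mu^2\min(r,r_-)\}+\frac{E\|\rho\|_r^2}{(r_-r_+)^2}\lesssim\Big\{\frac{r_-}\pi+1+\frac1{(r_-r_+)^2}\Big\}\mathcal Q\lesssim\pi^{-11/15}\mathcal Q.\tag{8}$$

*Step 2: a sharp inequality inside the box.* We claim that there is a number $\Omega$ with $\Omega^2=\{1+O(r_+)\}/\kappa_0$ such that, for all $r,r'\in[r_-,r_+]$ and all $a,a'$,
$$|a-a'|\le\Omega\Big[\{Q_r(a+h)/r\}^{1/2}+\{Q_{r'}(a'+h)/r'\}^{1/2}\Big].\tag{9}$$
By continuity we may assume $r<r'$. Put $m=\sqrt{rr'}$, $\sigma=\sqrt{r'/r}$ and $\delta=\sigma^{1/2}-\sigma^{-1/2}$. Cancelling a factor $\sigma^{1/2}+\sigma^{-1/2}$ shows that
$$B:=\frac{r'/\sqrt r+r/\sqrt{r'}}{r'-r}=\frac{\sigma^{3/2}+\sigma^{-3/2}}{\sqrt m\,(\sigma-\sigma^{-1})}=\frac{\delta+\delta^{-1}}{\sqrt m}\ge\frac2{\sqrt m}.$$
The arithmetic–geometric mean inequality for five terms now gives
$$\pi B^2+\frac{m^4}{720}\ge4\,\frac{\pi}m+\frac{m^4}{720}\ge\kappa_0.\tag{10}$$
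Equality holds exactly when $\delta=1$, that is $\sigma=\varphi^2$, and $m^5=720\pi$.

Let $y=\pi B/(\pi B^2+m^4/720)$, and put $A=y/\sqrt r$ and $A'=-y/\sqrt{r'}$. Since $y\le1/B$, we have $|A'|\le A\le1$. Choose $\nu$ of least $L^2$ norm such that $\mathcal L(z)=\int_0^1\nu e^{zx}dx$ takes the values $1,A,A'$ at $0,r,r'$. In divided differences, these constraints read
$$\mathcal L(0)=1,\qquad \mathcal L[0,r]=\frac{A-1}r,\qquad \mathcal L[0,r,r']=\frac{1-yB}{m^2}.$$

The corresponding divided differences of $z\mapsto e^{zx}$ are $1$, $x+O(r_+)$ and $x^2/2+O(r_+)$, uniformly on $[0,1]$. The squared distance from $x^2/2$ to the linear functions is $1/720$. For small $\pi$, the inverse Gram matrix of these three functions is therefore bounded, with last diagonal entry $720+O(r_+)$. Hence
$$\|\nu\|_2\le\{1+O(r_+)\}\sqrt{720}\,\frac{1-yB}{m^2}+O(1/r_-).$$
Our choice of $y$ and (10) give
$$\frac{y^2}\pi+\frac{720(1-yB)^2}{m^4}=\frac1{\pi B^2+m^4/720}\le\frac1{\kappa_0}.$$

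By the Cauchy–Schwarz inequality, (4) and $\|\rho\|_r^2\ge re^{-r}\|\rho\|_2^2$,
$$\Big(A\mu+\int\nu\rho\Big)^2\le\Big(1+\frac{y^2}\pi+e^{r_+}\|\nu\|_2^2\Big)\frac{Q_r(a+h)}r .$$
The same bound holds for the primed subject. Since $\sqrt{\kappa_0}/r_-=O(\pi^{2/15})=O(r_+)$, the factor in parentheses is at most $\{1+O(r_+)\}/\kappa_0$. Now (6) yields (9).

*Step 3: the lower bound.* Consider the closed intervals with centre $a$ and radius $\Omega\{Q_r(a+h)/r\}^{1/2}$, for $r\in[r_-,r_+]$ and $a\in\mathbb R$. By (9) they intersect pairwise, so they share a point $c$. Thus $r(a-c)^2\le\Omega^2Q_r(a+h)$ for all such $(r,a)$, and
$$\mathcal J_{\rm in}\le\int_0^1E\{(a-c)^2f_r(t)I(r_-\le r\le r_+)\}\,dt\le\Omega^2\mathcal Q .$$
Adding (8) gives $\mathcal J\le\{1+O(\pi^{1/15})\}\mathcal Q/\kappa_0$.

*Step 4: the upper bound.* Take $m=(720\pi)^{1/5}$, $\sigma=\varphi^2$, $r_1=m/\sigma$ and $r_2=m\sigma$. Let $p_1=1/(1+\sigma^3)$, $p_2=1-p_1$ and $P(r=r_i)\propto p_i/r_i$. Put $a=1/r$, $\bar r=p_1r_1+p_2r_2$ and
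$$h=B_1+\bar rB_2/2,\qquad B_2(t)=t^2-t+1/6 .$$
Since $\int h=0$, we have $\mu=1/(e^r-1)$. The expansion
$$\frac{e^{rt}}{e^r-1}=\frac1r+B_1(t)+\frac r2B_2(t)+O(r^2)$$
gives $\rho=(\bar r-r)B_2/2+O(m^2)$. As $\int B_2^2=1/180$, Lemma 1 and (5) show that, up to factors $1+O(m)$,
$$\frac{\mathcal Q}{Er}=\frac{p_1p_2(r_2-r_1)^2}{720}+\pi\Big(\frac{p_1}{r_1^3}+\frac{p_2}{r_2^3}\Big),\qquad \frac{\mathcal J}{Er}=\frac{p_1p_2(r_2-r_1)^2}{m^4}.$$
Our weights satisfy $r_1^{-3}/p_2+r_2^{-3}/p_1=(r_1^{-3/2}+r_2^{-3/2})^2$. The ratio is therefore $m^4/720+\pi B^2$, with $B$ evaluated at $(r_1,r_2)$. This equals $\kappa_0$ by the equality case of (10). ∎

### Proof of Theorem 1

Use the cumulative baseline hazard as the time scale. Given $C=c>0$, divide time by $c$. A subject then has constant hazard $r=c\exp(\alpha^\top Z)$ on $[0,1]$. Let $\mathcal Q_c$ and $\mathcal J_c$ be the quantities of Lemma 2 for this $r$, for $a=v^\top Z$, and for the rescaled $h$.

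By A2 and Lemma 1, $E(W\psi^2)\ge E\mathcal Q_C$ for every $b$. Minimizing over $h$ pointwise in time gives $v^\top Jv=E\mathcal J_C$. So (1) implies $I_\pi\succeq\kappa^*J$. Minimizing both quadratic forms over the coordinates in $\mathcal C$ gives $\kappa\ge\kappa^*$.

For the reverse inequality, fix $(r,a)$ with $\mathcal J>0$ and a bounded $h$. Such $h$ are dense in $L^2$. Let $\lambda_0=1$, $C\equiv1$, $\alpha_{\mathcal C}=1$ and $\alpha_j=0$. For large $L$, put $\epsilon_L=Le^{-L}$ and
$$(Z_{\mathcal C},Z_j)=\begin{cases}(\log r,\ a)&\text{with probability }\epsilon_L,\\(-L,\ 0)&\text{otherwise.}\end{cases}$$

In (1), use this $h$ and $v^\top Z=Z_j$. On the first group, let $b$ be the minimizer in Lemma 1. On the second, let it be the constant that makes $Eb=0$, which is $O(\epsilon_L)$. The first group contributes $\epsilon_L\mathcal Q$ to $E(W\psi^2)$, and the second contributes $O(\epsilon_L^2+e^{-L})$. Also $E\{(1-\Delta)\psi\}=O(\epsilon_L)$ and $P(\Delta=0)\to1$, so the last term of (1) is $O(\epsilon_L^2)$. Hence
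$$I_{\pi,j}\le\epsilon_L\{\mathcal Q+o(1)\}.\tag{11}$$

The quantity $J_j$ is the minimum over $\beta$ of (5), computed in this population for $Z_j+\beta Z_{\mathcal C}$. At $\beta=0$ the value is $O(\epsilon_L)$. Pairs with one member in each group contribute at least a constant times
$$e^{-L}E\{a+\beta(L+\log r)\}^2.$$
The minimizing $\beta$ is therefore $O(L^{-1/2})$. Discarding the second group can only decrease the information, so $J_j\ge\epsilon_L\{\mathcal J-o(1)\}$. Letting $L\to\infty$ gives $\kappa\le\mathcal Q/\mathcal J$, and hence $\kappa=\kappa^*$. Lemma 2 supplies the expansion. ∎

Example 1 is this construction applied to Step 4. An affine change of $a$, with the matching change of $h$, makes the candidate an indicator without altering $\mathcal Q/\mathcal J$.

### Proof of Theorem 2

Suppose $\int gB_1=0$. For every real $y$,
$$\Big(\int g\Big)^2=\Big\{\int g(1+yB_1)\Big\}^2\le\frac{\|g\|_r^2}r\int(1+yB_1)^2e^{rt}dt .$$
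The minimum over $y$ of the last integral is $(1-c_r)(e^r-1)/r$. Lemma 1 then gives
$$Q_r(g)\ge\{w_r+(1-w_r)c_r\}\|g\|_r^2\ge\kappa_2\|g\|_r^2.\tag{12}$$

(a) Rescale time to $[0,1]$ as before. By (4), $EQ_r(v^\top Z+h)$ has a unique minimizer $h_v\in L^2[0,1]$, which is linear in $v$. On the subspace where $\int h_vB_1=0$, (12) applies to $g=v^\top Z+h_v$. Therefore
$$v^\top I_\pi v\ge EQ_r(g)\ge\kappa_2E\|g\|_r^2\ge\kappa_2v^\top Jv.$$

(b) Let $a_1=v^\top Z-E(v^\top Z\mid Z_{\mathcal C})$, $b_1=b-E(b\mid Z_{\mathcal C})$ and $\psi_1=b_1+a_1M(\tau)$. Then $\psi-\psi_1$ is a function of $(X,\Delta,Z_{\mathcal C})$, and $\psi_1$ has conditional mean zero given these variables. The observed score is $\psi-\psi_1+R\psi_1$, with second moment $E(\psi-\psi_1)^2+E(W\psi_1^2)$.

Applying (12) to constant $g$, given $(Z,C)$, shows that $E(W\psi_1^2)\ge\kappa_2E\{a_1M(\tau)\}^2$. The claim follows because $E(\psi-\psi_1)^2+E\{a_1M(\tau)\}^2\ge v^\top Jv$.

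It remains to find the asymptotic value. The function $c_r$ is positive and continuous, tends to $1$ at infinity, and is asymptotic to $r^2/12$ at zero. As $\pi\to0$, the infimum defining $\kappa_2$ is therefore approached with $r\to0$ and $\pi/r\to0$. In that range its argument is $\{1+o(1)\}(\pi/r+r^2/12)$. The minimum of $\pi/r+r^2/12$ is $(3\pi/4)^{2/3}$, attained at $r=(6\pi)^{1/3}$.

For sharpness, take $\alpha=0$, $\mathcal C$ empty, $EZ=0$ and a common follow-up time with this cumulative hazard $r$. With $h=0$ and $b$ the minimizer in Lemma 1, the last term of (1) vanishes. In every direction the efficiency is then at most
$$\frac{Q_r(1)}{\|1\|_r^2}=1-(1-w_r)\frac{(r/2)^2}{\sinh^2(r/2)}\sim(3\pi/4)^{2/3}.\qquad∎$$

### Proof of Lemma 3

Under $P_0$, perturb the log hazard by $g=a+h$, where $a$ is linear in $Z$ and $h$ is constant on grid cells. Given $(Z,C)$, let $\tilde\psi$ be the full-cohort score for the grouped failure time. On noncases it equals $\int g\,dM$. The contribution of cell $k$ to its variance is that of $\int g\,dM$ multiplied by
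$$\frac{(d_k/2)^2}{\sinh^2(d_k/2)}\ge1-\frac{d_*^2}{12}.$$

The score of (3) is $R\{\tilde\psi-E(W\tilde\psi)/EW\}$, whose second moment is $\min_bEW(b+\tilde\psi)^2$. After the rescaling used for Theorem 1, the calculation in Lemma 1 and (4) bound this below by
$$Q_r(g)-\frac{d_*^2}{12}\|g\|_r^2\ge\Big(1-\frac{d_*^2}{12\pi}\Big)Q_r(g).$$
Average over $(Z,C)$, use $\mathcal Q_c\ge\kappa\mathcal J_c$, and minimize over the perturbation of $\theta$. This gives $H\succeq\tilde\kappa J^{\mathcal C}$. The same bound, with (4), B1 and B2, shows that the eigenvalues of $E_0DD^\top$ are bounded away from zero.

All derivatives of $\ell$ up to third order are bounded. By B3, the law of one observation is within $O(n^{-1/3})$ of $P_0$ in total variation. We use $O(p^2)$ sample averages of bounded variables evaluated at the true $\theta$. By Hoeffding's inequality, outside an event of the stated probability, each is within $O(n^{-1/3})$ of both its true mean and its $P_0$-mean. In particular $N_j=O(n^{1/6})$.

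For a subject with $C=\tau$, the probabilities in (3) determine $(d_1,\dots,d_K)$ smoothly. Indeed, the odds of being a case give $\sum_kd_k$, and the cell probabilities then give each $d_k$. With B1 and B2, this shows that the $P_0$-expected log-likelihood at $\theta'$ is below its maximum by at least a constant times $\|\theta'-\theta\|^2$. Hoeffding's inequality on a finite net places $\hat\theta$ in any fixed neighbourhood of $\theta$, except with exponentially small probability. Expanding the score equation gives $\hat\theta-\theta=O(n^{-1/3})$, and the statement about $\hat H$ follows.

Write $V_j(\theta')=Z_j\eta(\theta')-\beta_j^\top D(\theta')$, where $\beta_j$ is the bounded population projection coefficient. The score equation gives $U_j=n^{-1/2}\sum_iV_{ij}(\hat\theta)$. By the information identity, $E_0\partial_\theta V_j=-E_0V_jD=0$. Taylor's formula then yields
$$U_j=n^{-1/2}\sum_iV_{ij}+O(n^{-1/6}).$$
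Finally, expanding (3) in $y$ gives
$$EV_j=E_0(V_j\eta y)+O(\|\alpha_{-\mathcal C}\|_1^2)=(H\alpha_{-\mathcal C})_j+O(n^{-2/3}).\qquad∎$$

### Proof of Theorem 3

By B3, the exceptional event in Lemma 3 has probability $o(e^{-\gamma^2/2})$.

(a) The variables $\eta$ and $Z_{\mathcal C}\eta$ lie in the span of $D$. Under $P_0$ the outcome depends on $Z$ only through $Z_{\mathcal C}$. In the affine case, for $j\in\mathcal A$,
$$H_{jk}=E_0\{V_j\eta\,E(Z_k\mid Z_{\mathcal C},Z_{\mathcal A})\}=0.$$
So $(H\alpha_{-\mathcal C})_k=0$ in both cases. The summands of $N_k$ are bounded and have variance $H_{kk}+o(1)$, with $H_{kk}$ bounded away from zero. Bernstein's inequality gives the result.

(b) The utility of $j$ is at least $\{1+o(1)\}(nH_{jj})^{1/2}|\alpha_j|-O_p(1)$, and $H_{jj}\ge\tilde\kappa J_j$.

(c) We follow the usual argument for best subsets (see Wainwright 2009). Put $Y=n^{1/2}H\alpha_{-\mathcal C}+N$ and $T_S^0=Y_S^\top H_{SS}^{-1}Y_S$. By Lemma 3, $T_S=T_S^0+O(1)$ uniformly over $|S|=s$.

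Let $|S\setminus\mathcal A|=k\ge1$ and $F=S\cup\mathcal A$. Each of $T_F^0-T_{\mathcal A}^0$ and $T_F^0-T_S^0$ is the squared norm of a $k$-vector, obtained from $Y_F$ by projection and standardization. The first vector has mean zero. The second has a mean of squared norm at least $n\tilde\kappa\omega k\min_{j\in\mathcal A}\alpha_j^2\ge(8+\epsilon)k\log p$.

After centring, both are normalized sums of bounded independent vectors with covariance tending to the identity. By Bernstein's inequality on a finite net of directions, each has squared norm at most $(2+\epsilon/8)k\log p$, except with probability $O(p^{-k(1+\epsilon/32)})$. There are $O(p^k)$ sets $S$ for each $k$. Since $\sqrt{8+\epsilon}>2\sqrt{2+\epsilon/8}$, with probability tending to one $T_{\mathcal A}^0-T_S^0$ exceeds a positive multiple of $\log p$ for all of them. ∎

### Proof of Theorem 4

The construction leading to (11) provides a model and bounded $h,b$ for which the observed score has second moment at most $(1+\epsilon)\kappa(\pi)J_j$. Define $P^{(u)}$ by setting $\alpha_j=u$, multiplying the baseline hazard by $e^{uh}$, and multiplying the covariate density by $1+ub$. Let all other candidates be independent noise.

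The log-likelihood ratio of one observation equals $u$ times this score plus a uniform $O(u^2)$ term. Under $P^{(u)}$, its sum over the cohort has variance $O(nu^2)=O(\gamma^2)$ and mean at most
$$\{1+o(1)\}(1+\epsilon)\,n\kappa(\pi)J_ju^2/2\le\{1+o(1)\}(1-\epsilon^2)\gamma^2/2 .$$
By Chebyshev's inequality, the sum is at most $(1-\epsilon^2/2)\gamma^2/2$ with probability tending to one. A change of measure gives
$$P^{(u)}(j\text{ is retained})\le e^{(1-\epsilon^2/2)\gamma^2/2}\,P^{(0)}(j\text{ is retained})+o(1)\to0.\qquad∎$$
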